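# The Optimal Cost of Computing Global Pareto Sets from Inexact Values and Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the evaluation cost of computing the global Pareto set of a smooth nonconvex problem to Hausdorff accuracy $\delta$ in decision space. Values, and possibly gradients, are available up to a chosen tolerance, and smaller tolerances cost more. For an open and dense set of problems, an adaptive subdivision algorithm has cost $O(\delta^{-\kappa})$, with an additional logarithm at one threshold. The exponent is explicit and independent of the number of variables, and lower bounds show that it is optimal. With two objectives, nonconvex problems have the same exponent as strongly convex ones. With three or more, a strictly larger exponent appears beyond the threshold. Sharp error estimates for models of fixed accuracy and optimal exponents for random noise follow.

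## 1 Introduction

When conflicting design criteria are evaluated by simulation, the accuracy of each evaluation is a matter of choice. A finer mesh, a larger reduced basis or more Monte Carlo samples give a smaller error at a higher price. Anyone computing the set of optimal compromises, the *Pareto set*, therefore has to decide where to evaluate and how accurately. We ask for the least total effort that determines this set to a prescribed accuracy in decision space.

Subdivision methods enclose the Pareto set in a collection of boxes [DSH05]. Peitz and Dellnitz [PD16] adapted them to inexact values and gradients and bounded the resulting error in the first-order optimality condition. They pointed out that the error bounds alone do not control the Hausdorff distance, called for an adaptive strategy, and proposed deriving accuracy requirements for reduced models. Banholzer et al. [BGD+19] found the tightest enclosure of the *critical* set for given gradient errors.

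The generic structure of critical and locally optimal sets was studied by Smale [Sma73], de Melo [dM76] and Wan [Wan78]. Lovison [Lov11] approximated critical sets with quadratic precision from exact derivatives. For semialgebraic families of problems, generic Lipschitz dependence on parameters follows from the work of Ioffe [Iof08] and of Daniilidis and Pang [DP11]. For one objective, Polyak and Tsybakov [PT90] found the optimal rate for locating a strongly convex minimum from noisy values. De Montbrun and Gerchinovitz [dMG24] characterized the cost of certifying a nearly optimal value from evaluations of variable accuracy. Our cost model is of their type.

In this article we treat the global Pareto set of $k\ge2$ objectives of class $C^s$, $s\ge4$, in $n\ge k$ variables. An evaluation with tolerance $\epsilon$ costs $\epsilon^{-\gamma}$, where $\gamma\ge0$. Put $j=0$ if it returns values only and $j=1$ if it also returns gradients, and define

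$$
\beta=\gamma(s-j),\qquad \kappa_1=\frac{k-1+\beta}{s-1},\qquad \kappa_2=\frac{k-3+\beta}{s-2}.
$$

We prove that the optimal cost exponent for generic problems is

$$
\boxed{\ \kappa=\kappa_1\ \text{ for } k=2,\qquad \kappa=\max\{\kappa_1,\kappa_2\}\ \text{ for } k\ge3.\ }\tag{1}
$$

One algorithm attains it on an open and dense set of problems (Theorem 4.1). On a nonempty open set it cannot be improved, even by choosing the evaluations with full knowledge of the objectives (Theorem 5.3). Generic strongly convex problems have exponent $\kappa_1$. Since $\kappa_2-\kappa_1=(\kappa_1-2)/(s-2)$, nonconvexity raises the exponent exactly when $k\ge3$ and $\kappa_1>2$.

The second exponent comes from points where two competing optima merge. There, optimality is sensitive to errors in the second derivatives. We show that this sensitivity is concentrated near a set of dimension at most $k-3$, which can be located from the data.

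Section 2 describes the setting, and Section 3 analyzes the effect of errors. The algorithm is given in Section 4. Section 5 contains the lower bounds and two applications, and Section 6 concludes.

## 2 Multiobjective Optimization

Fix integers $n\ge k\ge2$ and $s\ge4$, and let $Q=[0,1]^n$. We consider

$$
\min_{x\in Q}F(x),\qquad F=(f_1,\dots,f_k)\in C^s(Q,\mathbb R^k).\tag{MOP}
$$

Vector inequalities are componentwise, $\mathbf 1=(1,\dots,1)^\top$, and a subscript $I\subset\{1,\dots,k\}$ selects components. We write $|\cdot|$ for Euclidean norms, $\|F\|_m=\max_{i\le m}\max_Q|D^iF|$, and $d_h$ for the Hausdorff distance. Positive constants $c,C$ may change from line to line.

**Definition 2.1.**

(a) The *Pareto set* $\mathcal P_S(F)$ consists of all $x$ for which no $y$ satisfies $F(y)\le F(x)$ and $F(y)\ne F(x)$. The *weak Pareto set* $\mathcal P(F)$ consists of all $x$ for which no $y$ satisfies $F(y)<F(x)$.

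(b) A *rival* of $x\in\mathcal P(F)$ is a point $y\ne x$ with $F(y)\le F(x)$.

(c) A point $x\in\mathcal P(F)$ is *degenerate* if
$$\liminf_{y\to x}\ \max_i\frac{f_i(y)-f_i(x)}{|y-x|^2}=0 .$$

Rivals belong to $\mathcal P(F)$. The graph of $\mathcal P$ is closed under uniform convergence, so the set

$$\mathcal F=\{F\in C^s(Q,\mathbb R^k):\mathcal P(F)\subset\operatorname{int}Q\}$$

is open. We work in $\mathcal F$, which corresponds to unconstrained problems with a sufficiently large initial box. Generically $\mathcal P$ is the closure of $\mathcal P_S$ (Remark 3.3), and our results hold for both sets.

**Lemma 2.2.** *Let $x\in\operatorname{int}Q$ be locally weakly Pareto optimal for $F_I$, and put $J=DF_I(x)$. There is a multiplier $\lambda\ge0$, $\lambda\ne0$, with $\lambda^\top J=0$. If $\operatorname{rank}J=|I|-1$, then $\lambda\cdot D^2F_I(x)[\theta,\theta]\ge0$ whenever $J\theta\le0$.*

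*Proof.* The first assertion is the Karush–Kuhn–Tucker condition. For the second, choose $l$ with $\lambda_l>0$. The other gradients are linearly independent. Near $x$, every point satisfying $f_i\le f_i(x)$ for $i\in I\setminus\{l\}$ is therefore a limit of points satisfying these inequalities strictly. Hence $x$ locally minimizes $f_l$ under these constraints, and the second-order necessary condition [NW06, Theorem 12.5] applies. ∎

Now fix $j\in\{0,1\}$ and $\gamma\ge0$. A *request* consists of a point $x\in Q$ and a tolerance $\epsilon\in(0,1]$, and costs $\epsilon^{-\gamma}$. Its *answer* gives $D^iF(x)$, $0\le i\le j$, with arbitrary errors of norm at most $\epsilon$. A bound $M>\|F\|_s$ is assumed known. As usual in information-based complexity [TWW88], only evaluations are charged.

**Definition 2.3.** A map $G\in C^s(Q,\mathbb R^k)$ is *admissible* if $\|G\|_s\le M$ and all answers received are also valid answers for $G$. The answers *certify accuracy $\delta$* if $d_h(\mathcal P(G),\mathcal P(F))\le\delta$ for all admissible $G$. We write $\operatorname{cost}(F,\delta)$ for the infimum of the total cost of finite lists of requests whose exact answers certify accuracy $\delta$.

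The list in this definition may depend on $F$. Lower bounds for $\operatorname{cost}(F,\delta)$ therefore apply to every adaptive strategy.

## 3 Multiobjective Optimization with Inexact Values and Gradients

### 3.1 Linear and Quadratic Errors

For $G=(g_1,\dots,g_k)$ and $E=(V,e)\in\mathbb R^{k\times n}\times\mathbb R$, set

$$
q_i(x,y,E)=g_i(y)-g_i(x)+V_i(y-x)+e|y-x|^2,\qquad u_G(x,E)=-\min_{y\in Q}\max_i q_i(x,y,E).
$$

The function $u_G$ is nonnegative and locally Lipschitz, and $\mathcal P(G)$ is the zero set of $u_G(\cdot,0)$.

**Definition 3.1.** A problem $F\in\mathcal F$ is *stable* if there are $\rho,C_0>0$ such that, whenever $\|G-F\|_3,|E|,|E'|\le\rho$, every zero of $u_G(\cdot,E)$ lies within $C_0|E-E'|$ of a zero of $u_G(\cdot,E')$.

We use three facts from semialgebraic geometry [vdD98]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map is $C^1$ on the cells of a finite cylindrical decomposition, which can be chosen compatible with finitely many given semialgebraic sets. A semialgebraic function of one variable has one-sided limits, possibly infinite.

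In the next proof, Step 3 is a form of Thom's $a_f$ condition (cf. [Loi98]), and Step 5 is a Sard argument in the spirit of [Iof08, DP11].

**Lemma 3.2.** *The stable problems are open and dense in $\mathcal F$.*

*Proof.* Openness is immediate. Fix $F\in\mathcal F$.

*Step 1: subgradients.* If $\|G-F\|_3$, $|E|$ and $u_G(x,E)$ are small, then $x$ and all minimizers $y$ in the definition of $u_G$ are interior points. Indeed, as these quantities tend to zero, any limit points satisfy $x\in\mathcal P(F)$ and $F(y)\le F(x)$.

For a minimizer $y$, the function $\max_i(u_G+q_i)$ of $(x,E,y)$ attains its minimum $0$. If $u_G$ is differentiable at $(x,E)$, a convex combination of the gradients of the active terms must vanish. The Clarke subdifferential is the convex hull of the limits of gradients [Cla83, Theorem 2.5.1]. By Carathéodory's theorem, every $p=(p_x,p_E)\in\partial u_G(x,E)$ thus has the form

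$$
p=-\sum_{l=1}^N\sum_i\nu_{li}\nabla_{(x,E)}q_i(x,y_l,E),\qquad \sum_i\nu_{li}\nabla_yq_i(x,y_l,E)=0\ \text{ for each } l.\tag{2}
$$

Here $N=n+kn+2$, the $y_l$ are minimizers, the weights $\nu_{li}\ge0$ sum to one, and $q_i(x,y_l,E)=-u_G(x,E)$ whenever $\nu_{li}>0$. If $u_G(x,E)>0$, then all $y_l\ne x$, so the $e$-component of $p_E$ is nonzero.

*Step 2: a sufficient condition.* Suppose there is $C_1>0$ such that

$$
|p_E|\le C_1|p_x|\qquad\text{for all }p\in\partial u_G(x,E)\tag{3}
$$

whenever $\|G-F\|_3$, $|E|$ and $u_G(x,E)>0$ are sufficiently small. We show that $F$ is stable.

Let $u_G(x,E)=0$ and let $\xi>0$ be small. Minimize

$$|\tilde E-E'|+|\tilde x-x|/(2C_1)\qquad\text{subject to }u_G(\tilde x,\tilde E)\le\xi .$$

The minimum is at most $|E-E'|$, so a minimizer has $|\tilde E|\le3\rho$. Suppose $\tilde E\ne E'$. Then the constraint is active. By the multiplier rule [Cla83, Theorem 6.1.1], a nontrivial combination of a subgradient of the objective and some $p\in\partial u_G(\tilde x,\tilde E)$ vanishes. Both have nonzero $E$-component, so $|p_x|\le|p_E|/(2C_1)$. For small $\rho$ this contradicts (3). Hence $\tilde E=E'$ and $|\tilde x-x|\le2C_1|E-E'|$. Now let $\xi\to0$.

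*Step 3: a semialgebraic set independent of $F$.* On the manifold

$$Z=\mathbb R^{k\times n}\times(S^{n-1}\times\mathbb R\times\mathbb R^k)^N,\qquad \zeta=(J,(\theta_l,r_l,a_l)_l),$$

consider the polynomials $\pi_{li}=r_lJ_i\theta_l+r_l^2a_{li}$. For $\xi>0$, let $\Lambda_\xi\subset T^*Z$ consist of the pairs $(\zeta,\omega)$ such that $\omega$ lies in the span of those $d\pi_{li}(\zeta)$ for which $\pi_{li}(\zeta)=-\xi$. Let $\Lambda$ be the set of limits of points of $\Lambda_{\xi_m}$ along sequences $\xi_m\downarrow0$. It is semialgebraic. We claim that every semialgebraic $C^1$ curve in $\Lambda$ satisfies

$$\omega(t)\,\zeta'(t)=0.\tag{4}$$

For fixed $t$, the distance from $(\zeta,\omega)(t)$ to $\Lambda_\xi$ is semialgebraic in $\xi$ and has lower limit zero, so it tends to zero. We can therefore select semialgebraically points $(\zeta,\omega)(t,\xi)\in\Lambda_\xi$ converging to $(\zeta,\omega)(t)$. Every interval contains a subinterval $T$ such that, on some rectangle $T\times(0,\xi_0)$, this selection is $C^1$ and the set of indices with $\pi_{li}=-\xi$ is constant. Differentiating these identities in $t$ gives $\omega(t,\xi)\,\partial_t\zeta(t,\xi)=0$.

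Moreover, $\partial_t\zeta(t,\xi)\to\zeta'(t)$ for all but finitely many $t\in T$. Otherwise a coordinate of the difference would have a nonzero limit on an interval, and would be bounded away from zero on a rectangle $T'\times(0,\xi_1)$. Integration over $T'$ would contradict $\zeta(t,\xi)\to\zeta(t)$. Thus (4) holds on a dense set, and by continuity everywhere.

*Step 4: failure of (3).* Put $R_G(x,\theta,r)=\int_0^1(1-t)D^2G(x+tr\theta)[\theta,\theta]\,dt$. For $z=(x,(\theta_l,r_l)_l)$ with $x$ and all $x+r_l\theta_l$ in $\operatorname{int}Q$, define

$$\Psi_{G,E}(z)=\bigl(DG(x)+V,\ (\theta_l,\ r_l,\ R_G(x,\theta_l,r_l)+e\mathbf 1)_l\bigr).$$

By Taylor's formula, $\pi_{li}(\Psi_{G,E}(z))=q_i(x,x+r_l\theta_l,E)$.

If (3) fails, there is a sequence with $G\to F$ in $C^3$, $E\to0$, $0<\xi=u_G(x,E)\to0$ and $|p_x|/|p_E|\to0$. In (2), write $y_l=x+r_l\theta_l$ with $r_l>0$, and set

$$\omega=-|p_E|^{-1}\sum_{l,i}\nu_{li}\,d\pi_{li}\qquad\text{at }\zeta=\Psi_{G,E}(z).$$

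Then $(\zeta,\omega)\in\Lambda_\xi$, and (2) gives

$$\omega\,D\Psi_{G,E}(z)=(p_x/|p_E|,\,0),\qquad \Bigl(\omega_J,\sum_{l,i}\omega_{a_{li}}\Bigr)=p_E/|p_E| .$$

The components $\omega_{a_{li}}$ are all nonpositive, so the second identity bounds them and $\omega_J$. The first identity then bounds the $\theta_l$- and $r_l$-components. Also $\Psi_{G,E}\to\Psi_{F,0}$ in $C^1$, and the limit points are interior by Step 1. Passing to a subsequence, we obtain $z,\omega$ with

$$
(\Psi_{F,0}(z),\omega)\in\Lambda,\qquad \omega\,D\Psi_{F,0}(z)=0,\qquad \Bigl(\omega_J,\sum_{l,i}\omega_{a_{li}}\Bigr)\ne0.\tag{5}
$$

*Step 5: density.* Polynomials are dense, so assume that $F$ is a polynomial, and let $F_E(x)=F(x)+Vx+e|x|^2\mathbf 1$. Suppose no $F_E$ with small $E$ is stable. Then (5) is solvable for each of them. On some open set of parameters we can select semialgebraic $C^1$ solutions $z(E),\omega(E)$.

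Apply (4) to $(\Psi_{F_E,0}(z(E)),\omega(E))$ along lines in this set. The contribution of the derivative of $z(E)$ vanishes by (5). There remains

$$\langle\omega_J,\dot V+2\dot e\,\mathbf 1x^\top\rangle+\dot e\sum_{l,i}\omega_{a_{li}}=0\qquad\text{for all }(\dot V,\dot e).$$

This contradicts the last condition in (5). ∎

**Remark 3.3.** Let $F$ be stable and $\|G-F\|_3\le\rho$. For $t>0$, the zeros of $u_G(\cdot,(0,-t))$ lie in $\mathcal P_S(G)$. Taking $E=0$ and $E'=(0,-t)$ shows that $\mathcal P_S(G)$ is dense in $\mathcal P(G)$.

### 3.2 General Errors

Errors of second order matter only at rivals and at degenerate points.

**Theorem 3.4.** *Let $F$ be stable, $\|H\|_3\le\rho$, $F_t=F+tH$ and $L>0$. Suppose that for all $t\in[0,1]$ and $x\in\mathcal P(F_t)$:*

*(i) $|DH(x)|\le L$;*

*(ii) $|H(y)-H(x)-DH(x)(y-x)|\le L|y-x|^2$ for every rival $y$ of $x$ with respect to $F_t$;*

*(iii) $|D^2H(x)|\le L$ if $x$ is degenerate for $F_t$.*

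*Then $d_h(\mathcal P(F),\mathcal P(F+H))\le3C_0L$.*

*Proof.* Fix $t$ and $x\in\mathcal P(F_t)$. Put

$$m(y)=\max_i\,(F_t(y)-F_t(x))_i\ge0,\qquad R(y)=H(y)-H(x)-DH(x)(y-x).$$

There is $c>0$, depending on $t$ and $x$, such that every $y\in Q$ satisfies

$$m(y)\ge c|y-x|^2\qquad\text{or}\qquad|R(y)|\le2L|y-x|^2 .$$

Otherwise, take a convergent sequence of counterexamples with $c\to0$. A limit different from $x$ is a rival violating (ii). If the limit is $x$, then $x$ is degenerate and (iii) is violated.

Since $|R(y)|\le\|H\|_2|y-x|^2$, for small $|\Delta|$ and all $y$ we get

$$m(y)-|\Delta||R(y)|+2L|\Delta||y-x|^2\ge0 .$$

Thus $u_{F_{t+\Delta}}(x,E)=0$ for $E=(-\Delta DH(x),2L|\Delta|)$. Stability yields $\operatorname{dist}(x,\mathcal P(F_{t+\Delta}))\le3C_0L|\Delta|$, provided $t+\Delta\in[0,1]$.

For $x_0\in\mathcal P(F)$, the set of $t$ with $\operatorname{dist}(x_0,\mathcal P(F_t))\le3C_0Lt$ is closed and contains $0$. By the preceding estimate its maximum is $1$. Reversing the path gives the other half of the Hausdorff distance. ∎

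### 3.3 Locating Close Rivals

A *jet* is a triple $(J,A,T)$ of a linear, a symmetric bilinear and a symmetric trilinear map on $\mathbb R^n$ with values in $\mathbb R^k$. The jet of $F$ at $x$ is $(DF,D^2F,D^3F)(x)$. Let $\theta\in\mathbb R^n$, $\lambda\in\mathbb R^I$ and $(a,\mu)\in\mathbb R\times\mathbb R^I$ be unit vectors with $\mu\perp\lambda$, and consider

$$
J_I\theta=0,\quad \lambda^\top J_I|_{\theta^\perp}=0,\quad \bigl(a\,\lambda\cdot A_I[\theta,\cdot]-\mu^\top J_I\bigr)|_{\theta^\perp}=0,\quad \lambda\cdot A_I[\theta,\theta]=0.\tag{6}
$$

We use four kinds of systems. The *parameters* of a system are those of the above vectors that occur in it.

- **(S1)** $|I|=k-2\ge1$, with the equations $\lambda^\top J_I=0$.
- **(S2)** $|I|=k$ and $a=0$ fixed, with the equations $\lambda^\top J=\mu^\top J=0$.
- **(S3)** $|I|=k-1$, with the equations (6).
- **(S4)** $|I|=k$, with (6) and $a\,\lambda\cdot T[\theta,\theta,\theta]-3\mu\cdot A[\theta,\theta]=0$.

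The last two are homogeneous versions of the classical cusp and swallowtail conditions [GG73].

Let $\tau(J,A,T)$ be the smallest norm of the residual, over all these systems and their parameters. Let $\sigma(J)$ be the $k$-th singular value of $J$. Both functions are Lipschitz in the jet. We write $\tau_F(x)$ and $\sigma_F(x)$ for their values at the jet of $F$ at $x$.

**Remark 3.5.** Suppose that $\lambda^\top J_I=0$, and that the form $\lambda\cdot A_I$ is positive semidefinite on $\ker J_I$ and vanishes at a unit vector $\theta\in\ker J_I$. Then $\lambda\cdot A_I[\theta,\cdot]$ vanishes on $\ker J_I$, so it equals $\mu_0^\top J_I$ for some $\mu_0\perp\lambda$. Hence (6) holds with $(a,\mu)$ proportional to $(1,\mu_0)$.

**Lemma 3.6.** *Let $G\in\mathcal F$, $\|G\|_4\le M$ and $x\in\mathcal P(G)$.*

*(a) Every rival $y$ of $x$ satisfies $\tau_G(x)\le C|y-x|$, where $C=C(n,k,M)$.*

*(b) If $x$ is degenerate, then $\tau_G(x)=0$.*

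*Proof.* (a) Put $r=|y-x|$. The set $I=\{i:g_i(y)=g_i(x)\}$ is nonempty.

*Case $|I|=k$.* Let $(J,A,T)$ be the jet at $x$, and write $y=x+r\theta$, $b=A[\theta,\theta]$ and $w=T[\theta,\theta,\theta]$. Choose a unit multiplier $\lambda$ at $x$. A multiplier at $y$ can be scaled to the form $a\lambda-r\mu$ with $\mu\perp\lambda$ and $a^2+|\mu|^2=1$. From $G(y)=G(x)$ we get

$$J\theta+\tfrac r2b+\tfrac{r^2}6w=O(r^3).\tag{7}$$

Thus $J\theta=O(r)$ and $\lambda\cdot b=-\frac r3\lambda\cdot w+O(r^2)$. Expanding $(a\lambda-r\mu)^\top DG(y)=0$ gives

$$a\,\lambda\cdot A[\theta,\cdot]-\mu^\top J=O(r).$$

By (7), $DG(y)\theta=\frac r2b+\frac{r^2}3w+O(r^3)$, so $(a\lambda-r\mu)\cdot(\frac12b+\frac r3w)=O(r^2)$. Substituting the expression for $\lambda\cdot b$ yields $a\,\lambda\cdot w-3\mu\cdot b=O(r)$. All residuals of (S4) are therefore $O(r)$.

*Case $|I|<k$.* Now $y$ is locally weakly Pareto optimal for $G_I$, since a nearby improvement would strictly dominate $x$. As $\tau_G$ is Lipschitz, it suffices to bound $\tau_G(y)$. If $|I|\le k-2$, then (S1) is solvable at $y$.

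Let $|I|=k-1$, let $(J,A,T)$ be the jet at $y$, and let $\lambda\in\mathbb R^I$ be a unit multiplier there. Write $x=y+r\theta$. Expanding $G_I(x)=G_I(y)$ gives $J_I\theta=O(r)$ and $\lambda\cdot A_I[\theta,\theta]=O(r)$. For $t\in[0,1]$, put

$$J_I^t=J_I-t(J_I\theta)\theta^\top,\qquad A_I^t=A_I-t\,(\lambda\cdot A_I[\theta,\theta])\,\lambda\otimes\theta\otimes\theta,$$

and leave the rest of the jet unchanged. These jets are within $O(r)$ of the original one, and $\lambda^\top J_I^t=0$.

If $\operatorname{rank}J_I^t<k-2$ for some $t$, then (S2) is solvable for that jet. Otherwise $\ker J_I^t$ varies continuously, and so does the least eigenvalue of $\lambda\cdot A_I^t$ on it. This eigenvalue is nonnegative at $t=0$ by Lemma 2.2. It is nonpositive at $t=1$, as the vector $\theta$ shows. At a zero of it, (S3) is solvable by Remark 3.5. In either case $\tau_G(y)=O(r)$.

(b) Let $(J,A,T)$ be the jet at $x$, and assume that (S1) and (S2) are unsolvable. Then $\operatorname{rank}J=k-1$, and the support $I$ of the unit multiplier $\lambda$ has at least $k-1$ elements.

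A limit $\theta$ of the directions in Definition 2.1(c) satisfies $J\theta\le0$ and $\lambda\cdot A[\theta,\theta]\le0$. Since $\lambda^\top J=0$, we have $J_I\theta=0$. For each $v\in\ker J_I$, either $Jv\le0$ or $J(-v)\le0$. By Lemma 2.2, $\lambda\cdot A$ is positive semidefinite on $\ker J_I$, so Remark 3.5 applies. If $|I|=k-1$, this solves (S3).

If $|I|=k$, take a $C^4$ curve $x(t)$ with $x(0)=x$ and $x'(0)=\theta$ along which $g_1,\dots,g_{k-1}$ are constant. The function $g_k(x(t))$ has a local minimum at $0$, as in the proof of Lemma 2.2. Its second derivative there is $\lambda\cdot A[\theta,\theta]/\lambda_k=0$, so its third derivative vanishes too. Consequently $Jx''(0)=-A[\theta,\theta]$, and

$$0=\lambda\cdot T[\theta,\theta,\theta]+3\lambda\cdot A[\theta,x''(0)]=\lambda\cdot T[\theta,\theta,\theta]-3\mu_0\cdot A[\theta,\theta].$$

This solves (S4). ∎

### 3.4 Generic Problems

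**Lemma 3.7.** *There is an open and dense set $\mathcal G\subset\mathcal F$ of stable problems with the following properties. The constants are locally uniform in $F\in\mathcal G$.*

*(a) If $k=2$, then $\tau_F\ge c$ on $Q$. If $k\ge3$ and $0<t\le1$, then $\{\tau_F\le t\}$ is covered by $Ct^{-(k-3)}$ balls of radius $t$.*

*(b) For $0<h\le t\le1$, the part of $\{\sigma_F\le h\}$ in any ball of radius $t$ is covered by $C(t/h)^{k-1}$ balls of radius $h$.*

*(c) Let $x,y$ lie in a fixed compact subset of $\operatorname{int}Q$, and suppose that $d=|x-y|+\sigma_F(x)+\sigma_F(y)$ is small. Then $x$ and $y$ are joined by a path in $Q$ of length at most $Cd$ on which $\sigma_F\le C(\sigma_F(x)+\sigma_F(y))$.*

*(d) $\mathcal P_S(F)$ contains an embedded $C^1$ disc of dimension $k-1$.*

*Proof.* Extend $F$ to a neighborhood of $Q$ by a bounded linear extension operator. We intersect the set from Lemma 3.2 with finitely many further open and dense sets.

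(a) For fixed parameters, the residual of each system is a surjective linear function of the jet. This is clear for (S1) and (S2). For (S3) and (S4), split $\mathbb R^n=\mathbb R\theta\oplus\theta^\perp$. The equations that share entries of the jet then form pairs

$$(X,Y)\mapsto(\lambda\cdot X,\ a\lambda\cdot Y-m\,\mu\cdot X),\qquad m\in\{1,3\}.$$

These maps are onto because $(\lambda,0)$ and $(-m\mu,a\lambda)$ are nonzero and orthogonal.

By Thom's transversality theorem [GG73], for a dense set of $F$ every residual is transversal to zero, as a section over the product of $Q$ and its compact parameter manifold. This condition is open in $C^4$.

Counting $x$, system (6) has $2n+2|I|-3$ unknowns and $2n+|I|-1$ equations. Thus the solution manifolds of (S1), (S3) and (S4) have dimension $k-3$. That of (S2) has dimension $2k-3-n\le k-3$. For $k=2$ they are all empty. Near each solution, the residual is part of a $C^1$ coordinate system. Compactness and projection to $Q$ give (a).

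(b) Require that $DF$ be transversal on $Q$ to all manifolds of matrices of fixed rank. This is also open and dense. Near a point where $DF$ has rank $m<k$, row and column operations bring it to the form $\operatorname{diag}(\mathrm{Id}_m,S(x))$. Transversality says that the Schur complement $S(x)\in\mathbb R^{(k-m)\times(n-m)}$ is part of a $C^1$ coordinate system.

In these coordinates, $\sigma_F$ is comparable to the distance of $S$ from the variety $\mathcal V$ of rank-deficient matrices, which has codimension $n-k+1$. The part of an algebraic set of dimension $k-1$ in a ball of radius $t$ is covered by $C(t/h)^{k-1}$ balls of radius $h$, with $C$ depending only on $n$ and the degree [YC04, Chapter 5]. Finitely many charts give (b).

(c) We use the same charts and the fact that any $S_0,S_1\in\mathcal V$ are joined in $\mathcal V$ by a path of length at most $C|S_0-S_1|$. This is known [KPR18], and the proof is short. Choose unit left null vectors $v_0$ of $S_0$ and $v_1=v_0\cos\alpha+w\sin\alpha$ of $S_1$, where $w\perp v_0$ is a unit vector and $0\le\alpha\le\pi/2$. If $\alpha=0$, use a segment. Otherwise, $|w^\top S_0|\sin\alpha\le|S_0-S_1|$. Multiplying $S_0$ on the left by the plane rotations that carry $v_0$ to $v_1$ gives a path of length $\alpha|w^\top S_0|\le\frac\pi2|S_0-S_1|$. Complete it by a segment in $\{S:v_1^\top S=0\}$.

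Now join $S(x)$ and $S(y)$ by segments to nearest points of $\mathcal V$, connect those points as above, and interpolate the remaining coordinates linearly. The charts used in (a)–(c) vary continuously with $F$, which gives local uniformity.

(d) Require that $\sum_if_i$ have a unique minimizer $x_0$, with positive definite Hessian and $\operatorname{rank}DF(x_0)=k-1$. This is open. It is achieved by adding a small multiple of $|x-x_0|^2\mathbf 1$ and small linear terms with sum zero. For weights $\lambda$ near $\mathbf 1/k$ with sum one, $\lambda\cdot F$ has a unique minimizer $x(\lambda)\in\mathcal P_S(F)$. The derivative $\dot x=-(\lambda\cdot D^2F)^{-1}DF^\top\dot\lambda$ is injective on $\{\sum_i\dot\lambda_i=0\}$. ∎

## 4 Subdivision Algorithm

For small $\delta>0$, put $h_0=\delta^{1/(s-2)}$ and $h_1=1/\log(1/\delta)$, so that $h_0\le h_1\le1$. To each jet we assign the target box size

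$$
\Phi=\min\Bigl\{h_1,\ \max\bigl\{\sigma,\ (\delta\max\{\tau,h_0\})^{1/(s-1)}\bigr\}\Bigr\}.\tag{8}
$$

Then $h_0\le\Phi\le h_1$. The function $t\mapsto(\delta t)^{1/(s-1)}$ has derivative at most one for $t\ge h_0$. Hence $\Phi$ is Lipschitz in the jet, uniformly in $\delta$. Let $\varphi(x)$ be its value at the jet of $F$ at $x$.

On a box $B$ of side $h$ we use the equidistant grid with $s$ points in each direction. Let $W\in C^m(B)$, $m\le s$, and let $P$ be the tensor product interpolant of grid data within $\epsilon$ of $W$. Comparison with a Taylor polynomial gives

$$|D^i(W-P)|\le Ch^{-i}(\epsilon+h^m\|W\|_m)\quad\text{on }B,\qquad0\le i\le m.\tag{9}$$

Apply this with $W=D^jF$, $m=s-j$ and $\epsilon=h^{s-j}$. Differentiating $P$ at the center of $B$ and symmetrizing gives the jet of $F$ there up to $Ch^{s-3}\le Ch$. Let $\Phi_B$ be the value of $\Phi$ at this approximate jet. There is then a constant $K=K(n,k,s,M)\ge1$ such that

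$$|\Phi_B-\varphi(x)|\le Kh\qquad\text{for all }x\in B.\tag{10}$$

**Algorithm 1 (Subdivision with adaptive accuracy).** Start with the collection $\{Q\}$ and $h=1$. Repeat the following steps until the collection is empty.

1. **Evaluation.** In every box $B$ of the collection, request all grid points with tolerance $h^{s-j}$ and compute $\Phi_B$.
2. **Selection.** Retire every box with $\Phi_B>2Kh$, keeping its data.
3. **Subdivision.** Bisect the remaining boxes in every direction and replace $h$ by $h/2$.

Return the union of the dyadic boxes with side in $(\delta/2,\delta]$ that meet $\mathcal P(G)$ for some admissible $G$.

Only boxes with $h\ge h_0/(2K)$ are subdivided, so the algorithm terminates. Since $F$ is admissible, the output contains $\mathcal P(F)$, whether or not $F$ is generic.

**Theorem 4.1.** *Let $F\in\mathcal G$ and $\|F\|_s<M$. There are $C,\delta_0>0$, locally uniform in $F$, such that the following holds for $\delta\le\delta_0$ and all valid answers.*

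*(a) The answers collected by Algorithm 1 certify accuracy $C\delta$. Both the output and the Pareto set of every admissible $G$ are within Hausdorff distance $C\delta$ of $\mathcal P_S(F)$.*

*(b) The total cost is at most $C\delta^{-\kappa}$, with $\kappa$ as in (1). If $k\ge3$ and $\kappa_1=2$, this bound is multiplied by $\log(1/\delta)$.*

*(c) If all $f_i$ are strongly convex and $\tau$ is replaced by $1$ in (8), then (a) holds at cost at most $C\delta^{-\kappa_1}$.*

*Proof.* (a) Let $G$ be admissible, $H=G-F$ and $F_t=F+tH$. The retired boxes cover $Q$. By (10), $h\le\varphi$ on a retired box of side $h$. On its grid, $|D^iH|\le2h^{s-j}$ for $i\le j$. Thus (9) with $P=0$ gives

$$|D^iH(x)|\le C\varphi(x)^{s-i}\quad(1\le i\le3),\qquad|H(x)|\le C\varphi(x)^{s-1}.\tag{11}$$

In particular $\|H\|_3\le Ch_1$. For small $\delta$ we therefore have $\|H\|_3\le\rho$, and all sets $\mathcal P(F_t)$ lie in a fixed compact subset of $\operatorname{int}Q$. Also $\|F_t\|_s\le M$. We verify the hypotheses of Theorem 3.4 with $L=C\delta$.

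Let $x\in\mathcal P(F_t)$. Since $DF_t(x)$ is rank deficient, $\sigma_F(x)\le|DH(x)|<\varphi(x)$ for small $\delta$. By (8),

$$\sigma_F(x)<\varphi(x)\le(\delta\max\{\tau_F(x),h_0\})^{1/(s-1)}.\tag{12}$$

As $\tau_F$ is bounded, (11) gives $|H|+|DH|\le C\delta$ on $\mathcal P(F_t)$. This proves (i). It also proves (ii) for rivals at distance at least $r_0$, for any fixed $r_0>0$.

Now let $y$ be a rival at distance $r<r_0$, or let $x$ be degenerate and put $y=x$ and $r=0$. Lemma 3.6 and (11) give

$$\tau_F(x)\le\tau_{F_t}(x)+C\varphi(x)\le C(r+\varphi(x)).\tag{13}$$

*Case $r\le\varphi(x)$.* From (12), (13) and $h_0\le\varphi(x)$ we obtain $\varphi(x)^{s-2}\le C\delta$. As $\varphi$ is Lipschitz, $\varphi\le C\varphi(x)$ on the segment from $x$ to $y$. Hence $|D^2H|\le C\delta$ there. This proves (iii), and it proves (ii) in this case.

*Case $r>\varphi(x)$.* Then $r>h_0$, so $h_r=(\delta r)^{1/(s-1)}\le r$. By (13), $\tau_F=O(r)$ within distance $O(r)$ of $x$. Applying (12) at $x$ and at $y$ gives $\sigma_F(x)+\sigma_F(y)\le Ch_r$.

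For small $r_0$, Lemma 3.7(c) joins $x$ to $y$ by a path of length at most $Cr$ on which $\sigma_F\le Ch_r$. On this path, (8) gives $\varphi\le Ch_r$, and so $|DH|\le C\delta r$. Integration yields

$$|H(y)-H(x)|+|DH(x)(y-x)|\le C\delta r^2,$$

which proves (ii). Theorem 3.4 and Remark 3.3 now give (a).

(b) Subdividing a box of side $h$ leads to requests of total cost $Ch^{-\beta}$. The boxes with $3Kh\ge h_1$ contribute at most a power of $\log(1/\delta)$.

Consider a subdivided box with $3Kh<h_1$, and put $v=(3Kh)^{s-1}/\delta$. By (10), $\varphi\le3Kh$ on this box. Consequently, on the whole box,

$$\sigma_F\le3Kh,\qquad\max\{\tau_F,h_0\}\le v .$$

Since $3Kh\ge h_0$, we also have $3Kh\le t:=\min\{1,v\}$.

For $k\ge3$, Lemma 3.7(a) and (b) bound the number of these boxes by

$$Ct^{-(k-3)}(t/h)^{k-1}=Ct^2h^{-(k-1)}.$$

If $v>1$, we simply cover all of $Q$ by unit balls in the first factor. The total cost of these boxes is therefore at most

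$$C\delta^{-\kappa_1}\sum_{v\ge h_0}\min\{1,v\}^2\,v^{-\kappa_1},$$

where $v$ runs through a geometric progression with ratio $2^{s-1}$. The sum is $O(1)$ if $\kappa_1<2$, is $O(\log(1/\delta))$ if $\kappa_1=2$, and is $O(h_0^{2-\kappa_1})$ if $\kappa_1>2$. In the last case, $\delta^{-\kappa_1}h_0^{2-\kappa_1}=\delta^{-\kappa_2}$.

For $k=2$, Lemma 3.7(a) forces $v\ge c$, and Lemma 3.7(b) gives at most $Ch^{-(k-1)}$ boxes. Their cost is at most $C\delta^{-\kappa_1}\sum_{v\ge c}v^{-\kappa_1}\le C\delta^{-\kappa_1}$.

(c) The cost is estimated as for $k=2$. For small $\delta$, all components of $F_t$ are strongly convex. Each $x\in\mathcal P(F_t)$ then minimizes a strongly convex weighted sum, so it has no rival and is not degenerate. Only (i) has to be checked, and its proof is unchanged. ∎

## 5 Optimality Results

We use the standard method of hiding a small perturbation from the data. Two kinds of perturbation produce the two exponents. Call $z\in\mathcal P_S(F)$ *flat* if $\operatorname{rank}DF(z)=k-1$ and $\lambda\cdot D^2F(z)[\theta,\theta]=0$ for its multiplier $\lambda$ and some unit vector $\theta\in\ker DF(z)$.

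**Lemma 5.1.** *Let $F\in\mathcal F$, let $\mathcal D\subset\mathcal P_S(F)$ be compact, and let $0<b\le1$. Take $m=1$, or take $m=2$ if all points of $\mathcal D$ are flat. There is $c>0$ such that, for all small $h$ and all $z\in\mathcal D$, some map $G_z$ agrees with $F$ outside the ball of radius $h$ about $z$ and satisfies*

$$\|G_z-F\|_i\le bh^{s-i}\quad(0\le i\le s),\qquad\operatorname{dist}(z,\mathcal P(G_z))\ge ch^{s-m}.$$

*Proof.* Let $\chi$ be smooth, supported in the unit ball and equal to one near $0$. In both constructions the norm bounds hold for a sufficiently small constant $b'>0$.

For $m=1$, choose a unit vector $\theta\in\ker DF(z)$, which exists since $n\ge k$. Put

$$G_z(x)=F(x)+b'h^{s-1}\chi\bigl(\tfrac{x-z}h\bigr)\,\theta\cdot(x-z)\,\mathbf 1 .$$

Then $DG_z(z)\theta=b'h^{s-1}\mathbf 1$. The second derivatives are uniformly bounded, so $-\theta$ strictly decreases all objectives at every point within $ch^{s-1}$ of $z$.

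For $m=2$, normalize $\sum_i\lambda_i=1$ and put

$$G_z(x)=F(x)-b'h^{s-2}\chi\bigl(\tfrac{x-z}h\bigr)\,|x-z|^2\,\mathbf 1 .$$

Then $DG_z(z)=DF(z)$ and $\lambda\cdot D^2G_z(z)[\theta,\theta]=-2b'h^{s-2}$. Let $x\in\mathcal P(G_z)$ be at a small distance $r$ from $z$. The matrix $DG_z(x)$ has rank exactly $k-1$. Its normalized multiplier is within $Cr$ of $\lambda$, and its kernel contains a vector within $Cr$ of $\theta$, uniformly on $\mathcal D$. The third derivatives are uniformly bounded, so Lemma 2.2 gives $0\le-2b'h^{s-2}+Cr$. ∎

**Lemma 5.2.** *For $k\ge3$ there is a nonempty open set $\mathcal H\subset\mathcal G$ of problems whose Pareto set contains an embedded $C^1$ disc of dimension $k-3$ consisting of flat points.*

*Proof.* Write $x=(u,p,w)\in\mathbb R\times\mathbb R^{k-1}\times\mathbb R^{n-k}$. Choose affinely independent $v_1,\dots,v_k\in\mathbb R^{k-1}$ with $\max_iv_i\cdot p\ge|p|$ for all $p$, and consider

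$$f_i^0=g^0+v_i\cdot p,\qquad g^0=u^4+p_1u^2+p_2u+|p|^2+|w|^2 .$$

We have $\max_if_i^0(x)\ge g^0(x)+|p|>0$ for $x\ne0$. For $|u|\le1$, use $p_2u+|p|\ge0$. For $|u|>1$, use $u^4+p_1u^2+p_1^2\ge\frac34u^4$ and $p_2u+p_2^2\ge-\frac14u^4$.

All $f_i^0$ are coercive, so the origin strictly dominates the boundary of a large cube. Identify this cube affinely with $Q$. Then $F^0\in\mathcal F$.

Let $F$ be $C^4$-close to $F^0$. It can be written uniquely as $f_i=g+v_i\cdot P$, with $(g,P)$ close to $(g^0,p)$. Use $(u,P,w)$ as coordinates near the origin and rename $P$ as $p$. On a fixed small cube $W$ we then have $f_i=g+v_i\cdot p$, where $g$ is $C^4$-close to $g^0$ and $|\partial_pg|\le\frac12$.

The minimizer of $g$ with respect to $w$ is a $C^3$ function of $(u,p)$. By the envelope formula, $\psi(u,p)=\min_wg$ is of class $C^4$ and is $C^4$-close to $u^4+p_1u^2+p_2u+|p|^2$. In particular $\partial_u^4\psi>0$. By the implicit function theorem, the equations

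$$\partial_u\psi=\partial_u^2\psi=\partial_u^3\psi=0$$

determine $(u,p_1,p_2)$ as a $C^1$ function of $(p_3,\dots,p_{k-1})$ near zero. Together with the minimizing $w$, this defines a disc of dimension $k-3$ near the origin. For $k=3$ it is a point.

Each point $x=(u,p,w)$ of the disc is the unique minimizer of $g$ on its slice $\{p=\text{const}\}$ in $W$. For $y=(u',p',w')\in W\setminus\{x\}$ it follows that

$$\max_i\,(f_i(y)-f_i(x))\ge g(u',p,w')-g(x)+\tfrac12|p'-p|>0 .$$

For $y\notin W$ the left side is positive by compactness, if the disc is small and $F$ is close to $F^0$. Hence $x\in\mathcal P_S(F)$.

The kernel of $DF(x)$ is the tangent space of the slice, so the rank is $k-1$. On this space the Hessian of the normalized Lagrangian $\lambda\cdot F$ equals that of $g$, which is singular since $\partial_u^2\psi=0$. The Hessian at a critical point is invariant under coordinate changes, so $x$ is flat. Let $\mathcal H$ be the intersection of $\mathcal G$ with this neighborhood of $F^0$. ∎

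**Theorem 5.3.** *Let $F\in\mathcal G$ and $\|F\|_s<M$. As $\delta\to0$, the following estimates hold, where $\asymp$ denotes equality up to constant factors.*

*(a) If $k=2$, or $\kappa_1<2$, or all $f_i$ are strongly convex, then $\operatorname{cost}(F,\delta)\asymp\delta^{-\kappa_1}$.*

*(b) If $k\ge3$ and $\kappa_1=2$, then $c\delta^{-2}\le\operatorname{cost}(F,\delta)\le C\delta^{-2}\log(1/\delta)$.*

*(c) If $k\ge3$ and $\kappa_1>2$, then $c\delta^{-\kappa_1}\le\operatorname{cost}(F,\delta)\le C\delta^{-\kappa_2}$. For every $F\in\mathcal H$, $\operatorname{cost}(F,\delta)\asymp\delta^{-\kappa_2}$.*

*Proof.* The upper bounds follow from Theorem 4.1. For the lower bounds, apply Lemma 5.1 to a closed disc of dimension $d$. Lemma 3.7(d) provides $(d,m)=(k-1,1)$, and for $F\in\mathcal H$ Lemma 5.2 provides $(d,m)=(k-3,2)$.

Take $b\le M-\|F\|_s$, and choose $h\asymp\delta^{1/(s-m)}$ such that $ch^{s-m}>2\delta$. There are at least $c'h^{-d}$ disjoint balls of radius $h$ centered on the disc. If the ball about $z$ contains no request with tolerance below $h^{s-j}$, then $G_z$ is admissible and accuracy $\delta$ is not certified. Every ball therefore contributes at least $h^{-\beta}$, and

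$$\operatorname{cost}(F,\delta)\ge c'h^{-d-\beta}\ge c''\delta^{-(d+\beta)/(s-m)} .\qquad∎$$

Since $z\in\mathcal P_S(F)$ and $\mathcal P_S(G_z)\subset\mathcal P(G_z)$, the lower bounds also hold with $\mathcal P_S$ in Definition 2.3.

Our first application concerns fixed error bounds, as in [PD16]. The uncertainty that remains after arbitrarily many evaluations of tolerance $\epsilon$ is measured by

$$\operatorname{err}(F,\epsilon)=\sup\{d_h(\mathcal P_S(G),\mathcal P_S(F)):\ \|G\|_s\le M,\ \|G-F\|_j\le\epsilon\}.$$

**Corollary 5.4.** *Let $F\in\mathcal G$, $\|F\|_s<M$ and $\epsilon\to0$. For $k=2$, we have $\operatorname{err}(F,\epsilon)\asymp\epsilon^{(s-1)/(s-j)}$. For $k\ge3$, we have $\operatorname{err}(F,\epsilon)\le C\epsilon^{(s-2)/(s-j)}$, and this order is attained for every $F\in\mathcal H$.*

*Proof.* The boxes in Algorithm 1 have side at least $c\delta^{1/(s-2)}$, and at least $c\delta^{1/(s-1)}$ if $k=2$. Choose $\delta$ as a multiple of the asserted bound so large that all tolerances are at least $\epsilon$, and give exact answers. Every $G$ in the supremum is then admissible, and Theorem 4.1(a) applies. For the lower bounds, use Lemma 5.1 with $h=\epsilon^{1/(s-j)}$. ∎

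Thus, when values and gradients are accurate to $\epsilon$, the error in the global Pareto set is generically linear in $\epsilon$ for two objectives. From three objectives on, this fails on an open set of problems.

The second application concerns random errors. Suppose that a *sample* at $x$ returns $D^iF(x)$, $0\le i\le j$, with independent standard normal noise in every entry. Taking $\gamma=2$ in (1) gives

$$\kappa=\frac{1+2(s-j)}{s-1}\quad(k=2),\qquad\kappa=\frac{k-3+2(s-j)}{s-2}\quad(k\ge3).$$

**Corollary 5.5.** *Let $F\in\mathcal G$ and $\|F\|_s<M$, and let $\mathcal N$ be a sufficiently small $C^s$-neighborhood of $F$. For small $\delta$ the following holds.*

*(a) There is a method which, for each problem in $\mathcal N$ and with probability at least $1-\delta$, finds the Pareto set to accuracy $\delta$ using at most $C\delta^{-\kappa}\log(1/\delta)$ samples.*

*(b) Let $k=2$ or $F\in\mathcal H$. Every adaptive method that reaches accuracy $\delta$ with probability at least $3/4$ for each problem in $\mathcal N$ uses at least $c\delta^{-\kappa}$ samples on $F$ in expectation.*

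*Proof.* (a) Run Algorithm 1 with a small multiple of $\delta$. Answer each request of tolerance $\epsilon$ by the mean of $\lceil C\epsilon^{-2}\log(1/\delta)\rceil$ samples. The number of requests is always polynomial in $1/\delta$. By the Gaussian tail bound, all answers are valid with probability at least $1-\delta$. Now apply Theorem 4.1, noting that $\kappa_1>2$.

(b) Use the balls and the maps $G_z$ from the proof of Theorem 5.3, with $b$ so small that $G_z\in\mathcal N$. The Pareto sets of $F$ and $G_z$ are more than $2\delta$ apart. The two laws of a run of the method therefore have total variation distance at least $1/2$. By Pinsker's inequality, their relative entropy is at least $1/2$. By the chain rule, it is at most $h^{2(s-j)}$ times the expected number of samples in the ball about $z$ under $F$. Summing over the balls gives the claim. ∎

## 6 Conclusion

We have determined the optimal exponent for the cost of computing the global Pareto set of a generic smooth problem from inexact values and gradients. It is attained by choosing the box size and the model accuracy according to (8). This provides an adaptive strategy and decision space error control of the kind sought in [PD16]. Formula (1) also quantifies the benefit of gradients, which is to replace $\gamma s$ by $\gamma(s-1)$.

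The results are asymptotic, and their constants depend on the problem and on $n$. They count model evaluations, not the arithmetic needed to extract the covering from the data. It remains open whether the logarithm at $\kappa_1=2$ can be removed, and exactly which problems require the exponent $\kappa_2$. The cases of active constraints and of more objectives than variables are also left for future work.
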